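# Multipliers of low rank and proper efficient solutions of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Capătă's existence theorems for proper efficient solutions of vector equilibrium problems assume an inequality for all finite systems of multipliers. We determine how many linearly independent multipliers have to be tested. Let the bifunction take values in a normed space ordered by a cone with a bounded base, and let its sections lie in an affine space of finite dimension $k$. If the test is made on a suitably wider cone of multipliers, then systems of rank at most $r\ge2$ suffice exactly when $k\le (r-1)(r+4)/2$. The proof rests on a Helly-type theorem for closed biconvex sets, in which a number close to $\sqrt{2k}$ replaces $k+1$. As an application, we give conditions under which one point solves all nearby scalarizations of a monotone vector variational inequality.

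**Keywords** Vector equilibrium problem · Henig efficient solution · Superefficient solution · Biconvex set · Helly-type theorem · Vector variational inequality

## 1 Introduction

The equilibrium problem of Blum and Oettli [5] has the following vector form. Given nonempty sets $A,B$, a space $Z$ ordered by a convex cone $C$, and $\varphi:A\times B\to Z$,

$$(VEP)\qquad\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin -C\setminus\{0\}\quad\text{for all }b\in B.$$

Such a point is called efficient. Proper efficient solutions were studied by Gong [10]. Capătă [6] obtained them by a separation argument, building on Kassay and Kolumbán [11] and on Capătă and Kassay [7]. For other existence results, see [4,12,17]. Our starting point is the next theorem, where $K^*$ denotes the positive dual cone of $K$.

**Theorem 1** ([6, Theorem 3]) *Let $A$ be compact and let $K$ be a pointed convex cone with $C\setminus\{0\}\subseteq\operatorname{int}K$. Then (VEP) has a Henig globally efficient solution, provided that:*

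(i) *every function $\varphi(\cdot,b)$ is $K$-upper semicontinuous;*

(ii) *for all $a_1,\dots,a_m\in A$, all $\lambda_1,\dots,\lambda_m\ge0$ with sum $1$ and all $b_1,\dots,b_n\in B$, some $u^*\in K^*\setminus\{0\}$ satisfies*
$$\min_j\sum_i\lambda_iu^*(\varphi(a_i,b_j))\le\sup_{a\in A}\min_ju^*(\varphi(a,b_j));$$

(iii) *for all $b_1,\dots,b_n\in B$ and $z_1^*,\dots,z_n^*\in K^*$,*
$$\sup_{a\in A}\sum_{j=1}^nz_j^*(\varphi(a,b_j))\ge0.\tag{1}$$

For proportional multipliers, (1) is the scalar condition of [11], applied to one scalarization at a time. Assumption (iii), however, lets the multipliers vary independently. How much of this independence is needed?

We answer this question when the functions $\varphi(a,\cdot)$ lie in an affine space of dimension $k$. Helly's theorem reduces (iii) to systems of rank $k+1$, and for a fixed cone this cannot be improved. But proper efficiency leaves room to change the dilating cone. We show that, after an explicit change of the cone, rank $r$ suffices as soon as

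$$k\le\kappa(r):=\binom{r+2}{2}-3=\frac{(r-1)(r+4)}2 .$$

Thus rank two suffices up to dimension three, and rank ten up to dimension $63$. For $r\ge2$ and $k=\kappa(r)+1$, no change of this kind restores the theorem, and even efficient solutions may fail to exist.

The closest earlier results known to us concern linear equations. Li and Pan [13] proved that a $k$-dimensional space of Hilbert space operators is $\lfloor\sqrt{2k}\rfloor$-reflexive: membership in it can be tested on that many vectors at a time. Müller and Ptak [15] added distance estimates. Triangular numbers also govern rank bounds for semidefinite systems, where Barvinok [3] used a topological obstruction. Our Helly-type theorem applies to arbitrary closed biconvex sets in the sense of [1], hence to nonsmooth inequalities, and its constant depends only on $r$ and $k$. It differs from the quantitative Helly theorems initiated in [2], which test at least linearly many sets.

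The rest of this section fixes the notation. Section 2 contains the Helly-type theorem. In Sect. 3 we derive the existence theorem and examine its sharpness. Section 4 treats vector variational inequalities.

From now on, $Z$ is a real normed space and $e^*\in Z^*$ has norm one. For $0<\varepsilon<1$, the Bishop–Phelps cone

$$K_\varepsilon=\{z\in Z\mid e^*(z)\ge\varepsilon\|z\|\}$$

is closed, convex, pointed and solid. The bipolar theorem gives

$$K_\varepsilon^*=\operatorname{cone}\{z^*\in Z^*\mid\|z^*-e^*\|\le\varepsilon\}.$$

We fix $\delta\in(0,1)$ and assume that $\{0\}\ne C\subseteq K_\delta$. Such $e^*$ and $\delta$ exist precisely when $C$ has a bounded base. We use the base $\mathcal B=\{c\in C\mid e^*(c)=1\}$.

A function $f:A\to Z$ is *$K$-upper semicontinuous* if, for each $a\in A$ and each neighborhood $V$ of $f(a)$, it maps some neighborhood of $a$ into $V-K$. For $z^*\in Z^*$ we put

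$$V_{z^*}(\varphi)=\{a\in A\mid z^*(\varphi(a,b))\ge0\text{ for all }b\in B\}.$$

**Definition 1** (see [6]) A point $a\in A$ is:

(i) *Henig efficient* if $\varphi(a,B)\cap(-\operatorname{int}\operatorname{cone}(\mathcal B+U))=\emptyset$ for some convex neighborhood $U$ of zero on which $|e^*|<1/2$;

(ii) *superefficient* if $\operatorname{cone}(\varphi(a,B))\cap(\{u\mid\|u\|\le1\}-C)$ is bounded;

(iii) *Henig globally efficient* if $\varphi(a,B)\cap(-K\setminus\{0\})=\emptyset$ for some pointed convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$.

**Lemma 1** *If $0<\varepsilon<\delta$ and $\varphi(a,B)\cap(-\operatorname{int}K_\varepsilon)=\emptyset$, then $a$ has all three properties.*

*Proof* For (iii), take $K=\operatorname{int}K_\varepsilon\cup\{0\}$. If $c\in\mathcal B$, then $\|c\|\le1/\delta$, so

$$e^*(c+u)-\varepsilon\|c+u\|\ge1-\varepsilon/\delta-2\|u\|.$$

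Hence $\operatorname{cone}(\mathcal B+U)\subseteq K_\varepsilon$ for a small ball $U$, which gives (i). Finally, let $u-c\in\operatorname{cone}(\varphi(a,B))$ with $\|u\|\le1$ and $c\in C$. Then $e^*(c-u)\le\varepsilon\|c-u\|$, so $\|c\|\le2/(\delta-\varepsilon)$. This gives (ii). □

For an integer $k\ge1$, let

$$r_0(k)=\min\{r\ge1\mid k\le\kappa(r)\}=\left\lceil\frac{\sqrt{8k+25}-3}{2}\right\rceil .$$

For $r_0(k)\le r\le k+1$ we use the constant

$$\rho=\begin{cases}\dfrac1{12}\sqrt{\dfrac{r-r_0(k)+1}{k+1}}&\text{in Hilbert spaces},\\[3mm]\dfrac{\sqrt{r-r_0(k)+1}}{12(k+1)}&\text{in general normed spaces}.\end{cases}\tag{2}$$

Euclidean norms are written $|\cdot|$.

## 2 A Helly-type theorem for biconvex sets

In this section $H$ is a real normed space with closed unit ball $T$, and $D\subseteq\mathbb R^k$ is nonempty, compact and convex. We consider a *biconvex* set $R\subseteq D\times T$, which means that all the sections

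$$R_x=\{h\mid(x,h)\in R\},\qquad R^h=\{x\mid(x,h)\in R\}$$

are convex. We assume that $R\cap(D\times H')$ is closed for each finite-dimensional subspace $H'$ of $H$. A subset of $T$ is called *covered* if it lies in a single section $R_x$.

**Theorem 2**

(a) *Let $r_0(k)\le r\le k+1$. If $\Lambda\cap T$ is covered for every affine subspace $\Lambda$ of dimension at most $r-1$, then $\rho T$ is covered, with $\rho$ given by (2) for the space $H$.*

(b) *Let $1\le k\le\binom{r+1}2-2$. If $L\cap T$ is covered for every linear subspace $L$ of dimension at most $r-1$, then $\frac1{2(k+1)}T$ is covered.*

The proof needs three lemmas. The first is a known set-valued form of the Borsuk–Ulam theorem; see [14] for the classical statement.

**Lemma 2** *Let $G:S^n\rightrightarrows\mathbb R^n$ have nonempty convex values and compact graph. Then $G(\xi)\cap G(-\xi)\ne\emptyset$ for some $\xi\in S^n$.*

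*Proof* Cover $S^n$ by finitely many open balls of radius $\eta$ with centers $\xi_i\in S^n$. Choose $x_i\in G(\xi_i)$ and a subordinate partition of unity $(\psi_i)$. By the Borsuk–Ulam theorem, $\sum_i\psi_ix_i$ takes the same value $x_\eta$ at two points $\pm\xi_\eta$. Along a sequence $\eta\to0$ we have $(\xi_\eta,x_\eta)\to(\xi,x)$.

Every open convex neighborhood of $G(\xi)$ contains $G(\xi')$ for all $\xi'$ near $\xi$, and hence eventually contains $x_\eta$. So $x\in G(\xi)$. In the same way, $x\in G(-\xi)$. □

In the next two lemmas $H$ is Euclidean. For $0<t\le1$, let $\Pi(s,t)$ be the statement that $L\cap tT$ is covered for every linear subspace $L$ with $\dim L\le s$. Both proofs split the identity into two singular operators, whose ranges are then treated with the same point $x$.

**Lemma 3** *If $k\le\kappa(r)$ and $\Lambda\cap T$ is covered for every affine subspace $\Lambda$ of dimension at most $r-1$, then $\Pi(r,1/8)$ holds.*

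*Proof* Subspaces of dimension less than $r$ are dealt with by the hypothesis. After restricting to a subspace, we may therefore assume that $H=\mathbb R^r$. Put $W=H\times\mathbb R$, $e=(0,1)$ and

$$\Omega=\{(y,t)\mid |y|<\tfrac83t\},\qquad \pi(y,t)=\frac{3y}{8t},\qquad Y=\{(y,1)\mid|y|\le\tfrac13\}.$$

Then $\pi(\Omega)\subseteq T$ and $\pi(Y)=\frac18T$.

The symmetric operators on $W$ with trace zero form a space of dimension $\binom{r+2}2-1\ge k+2$. Let $\Sigma$ be the unit sphere of a $(k+2)$-dimensional subspace of it. For $M\in\Sigma$, define

$$P(M)=\frac{M-\lambda_{\min}(M)I}{\lambda_{\max}(M)-\lambda_{\min}(M)} .$$

This operator is singular and depends continuously on $M$. Moreover, $0\preceq P(M)\preceq I$ and $P(M)+P(-M)=I$. Set

$$G(M)=\{x\in D\mid\pi(P(M)w)\in R_x\text{ for all }w\in Y\text{ with }P(M)w\in\Omega\}.$$

The values of $G$ are convex. Its graph is compact because $\Omega$ is open and $R$ is closed. All the points $\pi(P(M)w)$ in the definition belong to

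$$\{h\in H\mid(\tfrac83h,1)\in\operatorname{range}P(M)\},$$

which is empty or an affine subspace of dimension at most $r-1$. Hence $G(M)\neq\emptyset$.

Apply Lemma 2 to $M\mapsto G(M)\times\{\langle P(M)e,e\rangle\}\subseteq\mathbb R^{k+1}$. We obtain $M\in\Sigma$ and $x\in G(M)\cap G(-M)$ with

$$\langle P(M)e,e\rangle=\langle P(-M)e,e\rangle=\tfrac12 .$$

Let $Q$ be either of the operators $P(\pm M)$, and write $Qe=(g,\frac12)$. Since $|Qe|^2\le\langle Qe,e\rangle=\frac12$, we have $|g|\le\frac12$. For $w=(y,1)\in Y$, the vector $Qw=(y',t')$ therefore satisfies

$$t'=\tfrac12+\langle g,y\rangle\ge\tfrac13,\qquad|y'|\le|g|+|y|\le\tfrac56<\tfrac83t'.$$

Thus $P(M)w$ and $P(-M)w$ both lie in $\Omega$, and their images under $\pi$ lie in $R_x$. Their sum is $w$, so $\pi(w)$ is a convex combination of these images. Consequently $\frac18T\subseteq R_x$. □

**Lemma 4** *Let $k\le\binom{m+1}2-2$ and $s\ge m-1$. Then $\Pi(s,t)$ implies $\Pi(2s-m+2,\,t/\sqrt2)$.*

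*Proof* We may assume that $H=\mathbb R^d$ with $s<d\le2s-m+2$. In particular, $d\ge m$.

Let $\Delta$ be the set of symmetric operators on $H$ having an eigenvalue of multiplicity at least $m$. We use the dimension count of von Neumann and Wigner [16]; see also [9]. An element of $\Delta$ is described by an $m$-dimensional subspace, a real number, and a symmetric operator on the orthogonal complement. Hence $\Delta$ is a smooth image of a manifold of dimension

$$m(d-m)+1+\binom{d-m+1}2=\binom{d+1}2-\binom{m+1}2+1\le\binom{d+1}2-k-1 .$$

Suppose that $\mathcal S$ is a space of symmetric operators with $\dim\mathcal S\le k$ and $\mathcal S\cap\Delta=\{0\}$. Then $\mathcal S+\Delta$ has measure zero. For a symmetric $M$ outside this set, the space $\mathcal S+\mathbb RM$ still meets $\Delta$ only in zero, because $\mathbb R\Delta=\Delta$. By induction, some $(k+1)$-dimensional space meets $\Delta$ only in zero. Let $\Sigma$ be its unit sphere.

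Put $p=d-s$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M\in\Sigma$. The list $\lambda_p,\dots,\lambda_{s+1}$ has $2s-d+2\ge m$ entries, so $\lambda_p>\lambda_{s+1}$. With $\chi(\tau)=\min\{1,\max\{0,\tau\}\}$, define

$$P(M)=\chi\!\left(\frac{M-\lambda_{s+1}I}{\lambda_p-\lambda_{s+1}}\right).$$

This operator is positive semidefinite, has rank at most $s$, and depends continuously on $M$. Since $\lambda_p(-M)=-\lambda_{s+1}(M)$ and $\chi(1-\tau)=1-\chi(\tau)$, we again have $P(M)+P(-M)=I$.

By $\Pi(s,t)$, the convex sets

$$G(M)=\{x\in D\mid tP(M)^{1/2}(T)\subseteq R_x\}$$

are nonempty. The graph of $G$ is compact, so Lemma 2 yields $M$ and $x\in G(M)\cap G(-M)$. For every $v\in H$,

$$\max_{h\in R_x}\langle h,v\rangle\ge t\max\{|P(M)^{1/2}v|,\,|P(-M)^{1/2}v|\}\ge\frac{t|v|}{\sqrt2},$$

because the squares of the two norms add up to $|v|^2$. As $R_x$ is compact and convex, it contains $(t/\sqrt2)T$. □

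*Proof of Theorem 2* A ball is covered when the compact convex sets $R^h\subseteq\mathbb R^k$, for $h$ in that ball, have a common point. By Helly's theorem it is enough to consider $k+1$ points $h$ at a time. We may thus assume that $\dim H\le k+1$.

Suppose first that $H$ is Euclidean. In case (a), put $m=r_0(k)+1$ and $\nu=r-r_0(k)+1$. Lemma 3 gives $\Pi(m-2+\nu,\frac18)$. After $j$ applications of Lemma 4 we have

$$\Pi\left(m-2+2^j\nu,\ \tfrac18\,2^{-j/2}\right).$$

Take the least $j\ge0$ with $2^j\nu\ge k+1$. Then $2^j\nu\le2(k+1)$, so the ball of $H$ with radius $\frac18\sqrt{\nu/(2(k+1))}$ is covered. Since $8\sqrt2<12$, this proves (a).

In case (b), take $m=r$ and $\nu=1$, and start from $\Pi(r-1,1)$. The same iteration gives the radius $(2(k+1))^{-1/2}$.

For a general norm, John's theorem provides a centered ellipsoid $T_2$ with $T_2\subseteq T\subseteq\sqrt{k+1}\,T_2$. We apply the Euclidean case to $R\cap(D\times T_2)$, which divides the radii by at most $\sqrt{k+1}$. □

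## 3 Sufficient conditions of low rank for proper efficient solutions of (VEP)

**Definition 2** The *dimension* of $\varphi$, written $\dim\varphi$, is the dimension of the affine hull of $\{\varphi(a,\cdot)\mid a\in A\}$ in $Z^B$. We say that $\varphi$ satisfies $(M_r)$ *for a cone* $K$ if (1) holds for all $n$, all $b_1,\dots,b_n\in B$ and all $z_1^*,\dots,z_n^*\in K^*$ with

$$\dim\operatorname{span}\{z_1^*,\dots,z_n^*\}\le r .$$

Assumption (iii) of Theorem 1 is $(M_\infty)$. The inequality $\dim\varphi\le k$ means that $\varphi(a,b)=\varphi_0(b)+\sum_{i=1}^kf_i(a)\varphi_i(b)$ for some real functions $f_i$ and $Z$-valued functions $\varphi_i$. The next result requires neither continuity nor concavity.

**Theorem 3** *Let $\dim\varphi\le k$ and $r_0(k)\le r\le k+1$, and let $\rho$ be given by (2) for the space $Z$. If $\varphi$ satisfies $(M_r)$ for $K_\delta$, then it satisfies $(M_\infty)$ for $K_{\rho\delta}$.*

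*Proof* Take $b_1,\dots,b_n\in B$ and $z_j^*=t_j(e^*+\delta h_j)$, where $t_j\ge0$ and $\|h_j\|\le\rho$. Let $H\subseteq Z^*$ be the span of the $h_j$, with unit ball $T$. The convex set

$$X=\operatorname{co}\{(\varphi(a,b_1),\dots,\varphi(a,b_n))\mid a\in A\}\subseteq Z^n\tag{3}$$

has dimension at most $k$. Fix $\eta>0$.

Let $\mathcal F$ be the family of nonempty compact subsets of $T$ whose affine hull has dimension at most $r-1$. We claim that for each $Y\in\mathcal F$ there is $x\in X$ with

$$(e^*+\delta h)(x_j)>-\eta\quad\text{for all }h\in Y,\ 1\le j\le n.\tag{4}$$

Indeed, let $Q\subseteq(Z^*)^n$ be the convex hull of the tuples having one entry in $e^*+\delta Y$ and all other entries zero. This set is finite-dimensional and compact. Each of its elements is a system in $K_\delta^*$ of rank at most $r$. The minimax theorem [8], applied to a bilinear function on two convex sets of which one is compact, and $(M_r)$ give

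$$\sup_{x\in X}\min_{y^*\in Q}\sum_jy_j^*(x_j)=\min_{y^*\in Q}\sup_{x\in X}\sum_jy_j^*(x_j)\ge0 .$$

This proves the claim.

The family $\mathcal F$ is compact in the Hausdorff metric, and for fixed $x$ condition (4) is open in $Y$. Hence finitely many points $x$ serve for all $Y\in\mathcal F$. Let $D\subseteq X$ be their convex hull. The set

$$R=\{(x,h)\in D\times T\mid(e^*+\delta h)(x_j)\ge-\eta\text{ for all }j\}$$

is closed and biconvex, and it satisfies the hypothesis of Theorem 2(a). So $\rho T\subseteq R_x$ for some $x\in D$. It follows that

$$\sup_{a\in A}\sum_jz_j^*(\varphi(a,b_j))\ge\sum_jz_j^*(x_j)\ge-\eta\sum_jt_j .$$

Letting $\eta\to0$ gives (1). □

We can now state the existence theorem. Once Theorem 3 is available, its proof is the separation argument of [6,7], which we include in order to obtain all three kinds of proper efficiency at one point.

**Theorem 4** *Let $A$ be compact, $\dim\varphi\le k$, $r_0(k)\le r\le k+1$ and $0<\varepsilon\le\rho\delta$. Suppose that $\varphi$ satisfies assumptions (i) and (ii) of Theorem 1 for $K=K_\varepsilon$, and $(M_r)$ for $K_\delta$. Then (VEP) has a solution which is Henig efficient, superefficient and Henig globally efficient.*

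*Proof* Since $K^*\subseteq K_{\rho\delta}^*$, Theorem 3 gives $(M_\infty)$ for $K$. Fix $e\in\operatorname{int}K$. By (i), the sets

$$A(b,\eta)=\{a\in A\mid\varphi(a,b)+\eta e\notin-\operatorname{int}K\},\qquad b\in B,\ \eta>0,$$

are closed. They shrink as $\eta$ decreases.

Take $b_1,\dots,b_n\in B$ and $\eta>0$, and define $X$ by (3). The set $X+\eta(e,\dots,e)$ meets $(\operatorname{int}K)^n$. Otherwise, separation would give $z_1^*,\dots,z_n^*\in K^*$, not all zero, such that

$$\sup_{x\in X}\sum_jz_j^*(x_j)\le-\eta\sum_jz_j^*(e)<0,$$

contrary to $(M_\infty)$.

Apply (ii) to a convex combination $x\in X$ with $x_j+\eta e\in\operatorname{int}K$ for all $j$. We obtain $u^*\in K^*\setminus\{0\}$ and $a\in A$ such that $u^*(\varphi(a,b_j)+\eta e)>0$ for all $j$. Hence $a\in\bigcap_jA(b_j,\eta)$.

By compactness, some $\bar a$ lies in all the sets $A(b,\eta)$. Then $\varphi(\bar a,B)\cap(-\operatorname{int}K)=\emptyset$, and Lemma 1 applies. □

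The bound on the dimension is exact, however small $\varepsilon$ is taken.

**Theorem 5** *Let $r\ge2$, let $Z=\mathbb R^r\times\mathbb R$ be Euclidean, and take $e^*=(0,1)$, $\delta=1/\sqrt2$ and $C=K_\delta$. For every $\varepsilon\in(0,\delta)$ there are compact sets $A,B$ and a continuous bifunction $\varphi$ such that:*

(a) *$\dim\varphi\le\kappa(r)+1$;*

(b) *assumptions (i) and (ii) of Theorem 1 hold for $K_\varepsilon$, and $(M_r)$ holds for $K_\delta$;*

(c) *(VEP) has no efficient solution.*

*Proof* Here $C=C^*=\{(y,t)\mid|y|\le t\}$. Let $B$ be the closed unit ball of $\mathbb R^r$. For symmetric $r\times r$ matrices $N$ and $x,b\in\mathbb R^r$, put

$$g((N,x),b)=(Nb,\langle x,b\rangle),\qquad D_r=\{(N,x)\mid N\succeq0,\ \operatorname{tr}N=1,\ |x|\le2\}.$$

Then $\dim D_r=\binom{r+1}2-1+r=\kappa(r)+1$. A functional $z^*=(h,1)$ acts by

$$z^*(g((N,x),b))=\langle Nh+x,b\rangle.\tag{5}$$

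Set $\alpha=\varepsilon/r$ and

$$A=\{(ww^{\mathsf T},x)\in D_r\mid|w|=1,\ \operatorname{dist}(x,\mathbb Rw)\ge\alpha\}.$$

Let $\varphi$ be the restriction of $g$ to $A\times B$. Statement (a) and assumption (i) are clear.

To prove (c), take $(ww^{\mathsf T},x)\in A$ and let $v$ be the component of $x$ orthogonal to $w$. For $b=-v/|v|$, the value of $\varphi$ is $(0,-|v|)\in-\operatorname{int}C$.

Next we verify $(M_r)$. A system $z_1^*,\dots,z_n^*\in C^*$ of rank at most $r$ annihilates some nonzero $(w,t)\in Z$. We may assume that one of the $z_j^*$ is nonzero, hence a positive multiple of some $(h,1)$ with $|h|\le1$. Then $t=-\langle h,w\rangle$, so we can normalize to $|w|=1$ and $|t|\le1$. Since

$$g((ww^{\mathsf T},tw),b)=\langle w,b\rangle(w,t),\tag{6}$$

the sum $\sum_jz_j^*(g(\cdot,b_j))$ vanishes at $(ww^{\mathsf T},tw)$. For a unit vector $w'\perp w$, this point is the midpoint of $(ww^{\mathsf T},tw\pm w')\in A$. The sum is therefore nonnegative at one of these two points.

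It remains to verify (ii). Let $(N,x)\in D_r$ be a convex combination of points of $A$. If $|x|\ge\alpha$, put $h=0$. Otherwise let $h$ be an eigenvector of length $\varepsilon$ for the largest eigenvalue of $N$, with its sign chosen so that $\langle Nh,x\rangle\ge0$. That eigenvalue is at least $1/r$. In both cases $v=Nh+x$ satisfies $|v|\ge\alpha$.

Choose a unit vector $w\perp v$ and put $x'=v-\langle w,h\rangle w$. Then $\operatorname{dist}(x',\mathbb Rw)=|v|\ge\alpha$. In the first case $x'=x$, and in the second $|x'|\le2\varepsilon+\alpha<2$. Thus $a=(ww^{\mathsf T},x')\in A$. By (5), the functional $u^*=(h,1)\in K_\varepsilon^*$ satisfies

$$u^*(\varphi(a,b))=\langle v,b\rangle=u^*(g((N,x),b))\quad\text{for all }b\in B.$$

Since $g$ is linear in $(N,x)$, this gives (ii). □

The following example shows that the cone has to change in Theorem 3, and by how much.

*Example 1* Let $1\le r\le k+1$ and $\tau=\sqrt{r/(k+1)}$. Take the Euclidean space $Z=\mathbb R^{k+1}\times\mathbb R$, with $e^*=(0,1)$ and $\delta=1/\sqrt2$. Let $e_1,\dots,e_{k+1}$ be the standard basis of $\mathbb R^{k+1}$, and put

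$$A=\Big\{a\in[0,1]^{k+1}\ \Big|\ \sum_ia_i=r\Big\},\qquad B=\{1,\dots,k+1\},\qquad\varphi(a,i)=\Big(e_i,\ \frac\tau2+\frac{a_i}{2\tau}\Big).$$

Clearly $\dim\varphi\le k$. Consider a system of multipliers $(y_j,t_j)\in K_\delta^*$ of rank at most $r$. Let $P$ be an orthogonal projection of rank $r$ fixing all the $y_j$, and put $a_i=|Pe_i|^2$. Then $a\in A$ and

$$|\langle y_j,e_i\rangle|\le t_j\sqrt{a_i}\le t_j\Big(\frac\tau2+\frac{a_i}{2\tau}\Big).$$

Hence $(M_r)$ holds for $K_\delta$.

On the other hand, for $z_i^*=(-\gamma e_i,1)$ and $b_i=i$, the sum in (1) equals $(k+1)(\tau-\gamma)$ at every point of $A$. Taking $\gamma=1$ shows that $(M_\infty)$ fails for $K_\delta$ whenever $r\le k$. Taking $\gamma=\varepsilon$ shows that $(M_\infty)$ for $K_\varepsilon$ forces

$$\varepsilon/\delta\le\sqrt{2r/(k+1)} .$$

*Remark 1* By Example 1, the Hilbert space constant in Theorem 3 is optimal up to a factor of $24$ when $2r_0(k)\le r\le k+1$. We have not determined its exact order when $r/r_0(k)\to1$, nor the optimal order in general normed spaces.

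Under quasiconcavity, the bound on $\dim\varphi$ can be replaced by a bound on the dimension of the feasible set, or of a single scalar solution set.

**Corollary 1** *Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $z^*\circ\varphi(\cdot,b)$ be upper semicontinuous and quasiconcave for all $z^*\in K_\delta^*$ and $b\in B$. Let $r\ge2$ and $k\ge1$. Suppose that any $r$ of the sets $V_{z^*}(\varphi)$ with $\|z^*-e^*\|\le\delta$ have a common point, and that*

(a) *$\dim A\le k\le\kappa(r)$, or*

(b) *$\dim V_{e^*}(\varphi)\le k\le\binom{r+1}2-2$.*

*Then, for $\varepsilon=\delta/(72r(k+1))$, some $\bar a$ belongs to all the sets $V_{z^*}(\varphi)$ with $\|z^*-e^*\|\le\varepsilon$. Equivalently, $\varphi(\bar a,B)\subseteq K_\varepsilon$.*

*Proof* Let $T$ be the unit ball of $Z^*$ and write $z_h^*=e^*+\delta h/(6r)$. The set

$$R=\{(a,h)\in A\times T\mid a\in V_{z_h^*}(\varphi)\}$$

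is biconvex. In a finite-dimensional subspace of $Z^*$, every point of $T$ is interior to a simplex contained in $2T$. On that simplex, $z_h^*(\varphi(a,b))$ is a combination of upper semicontinuous functions of $a$ with nonnegative coefficients continuous in $h$. It is therefore jointly upper semicontinuous. Thus $R$ has the closedness property required in Sect. 2.

Let $\Lambda$ be an affine subspace of dimension $l\le r-1$, and let $h_0\in\Lambda\cap T$. Choose an Auerbach basis $v_1,\dots,v_l$ of $\Lambda-h_0$, that is, a basis of unit vectors whose coordinate functionals have norm one. Each point of $\Lambda\cap T$ has the form $h_0+\sum_i\beta_iv_i$ with $|\beta_i|\le2$. Hence it lies in the simplex with vertices

$$p_0=h_0-2\sum_iv_i,\qquad p_i=p_0+4lv_i\quad(1\le i\le l).$$

These vertices have norm at most $6r$, so the sets $V_{z^*_{p_i}}(\varphi)$ have a common point $a$. Then $\Lambda\cap T\subseteq R_a$.

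In case (a), apply Theorem 2(a) with $D=A$ and with $r_0(k)$ in place of $r$. In case (b), note that $a\in V_{e^*}(\varphi)$ whenever $0\in\Lambda$, and apply Theorem 2(b) with $D=V_{e^*}(\varphi)$. In both cases $\frac1{12(k+1)}T$ is covered. □

*Remark 2* Both bounds in Corollary 1 are exact. Take $A=D_r$ and $\varphi=g$ from the proof of Theorem 5. By (6), any $r$ scalarizations from $K_\delta^*$ have a common solution. By (5), the point $(N,x)$ solves the scalarization $(h,1)$ if and only if $Nh+x=0$. Since $N\ne0$, no point does so for all small $h$. Here $\dim A=\kappa(r)+1$ and $\dim V_{e^*}(\varphi)=\binom{r+1}2-1$.

## 4 Applications to vector variational inequalities

Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space $E$, and let $q:A\to Z$. Let $F$ assign to each $a\in A$ a linear map $F(a):E\to Z$ which is continuous for the weak topology of $Z$. The Stampacchia problem is

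$$(SVI)\qquad\text{find }\bar a\in A\text{ such that }\langle F(\bar a),b-\bar a\rangle+q(b)-q(\bar a)\notin-C\setminus\{0\}\quad\text{for all }b\in A.$$

Its scalarizations have the solution sets

$$S(z^*)=\{a\in A\mid z^*(\langle F(a),b-a\rangle+q(b)-q(a))\ge0\text{ for all }b\in A\}.$$

In [6], proper solutions of (SVI) come from one scalarization. The next theorem gives a proper solution which remains a scalar solution under every small change of the weight.

**Theorem 6** *Let $r\ge2$ and $k\ge1$. Assume that, for all $z^*\in K_\delta^*$ and $a,b\in A$:*

(i) *$z^*\circ q$ is convex and lower semicontinuous;*

(ii) *$z^*(\langle F(b)-F(a),b-a\rangle)\ge0$;*

(iii) *$t\mapsto z^*(\langle F(a+t(b-a)),b-a\rangle)$ is upper semicontinuous at $0^+$.*

*Suppose that any $r$ of the sets $S(z^*)$ with $\|z^*-e^*\|\le\delta$ have a common point, and that*

$$\dim A\le k\le\kappa(r)\qquad\text{or}\qquad\dim S(e^*)\le k\le\binom{r+1}2-2 .$$

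*Then some $\bar a$ belongs to $S(z^*)$ whenever $\|z^*-e^*\|\le\delta/(72r(k+1))$. This point is a Henig efficient, superefficient and Henig globally efficient solution of (SVI).*

*Proof* Consider the Minty bifunction $\psi(a,b)=\langle F(b),b-a\rangle+q(b)-q(a)$. For $z^*\in K_\delta^*$, the function $z^*\circ\psi(\cdot,b)$ is concave and upper semicontinuous by (i).

Minty's argument gives $S(z^*)=V_{z^*}(\psi)$. Indeed, the inclusion $\subseteq$ follows from (ii). Conversely, let $a\in V_{z^*}(\psi)$ and $b_t=a+t(b-a)$ with $0<t\le1$. Testing at $b_t$ and using (i), we get

$$z^*(\langle F(b_t),b-a\rangle+q(b)-q(a))\ge0 .$$

By (iii), we may let $t\to0^+$, which gives $a\in S(z^*)$.

The first assertion now follows from Corollary 1 applied to $\psi$. At the point $\bar a$ obtained, all values of the Stampacchia bifunction lie in a pointed cone $K_\varepsilon$ with $\varepsilon<\delta$. Lemma 1 gives the second assertion. □

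Since $K_\delta^*\subseteq C^*$, assumptions (i)–(iii) hold when $q$ is $C$-convex and $C$-lower semicontinuous and $F$ is $C$-monotone and $v$-hemicontinuous, as in [6, Corollary 9].

*Example 2* Let $r\ge2$, and keep $Z$, $\delta$, $D_r$, $B$ and $g$ from the proof of Theorem 5. Put $A=D_r\times B$, $q=0$ and

$$\langle F(X,y),(X',y')\rangle=g(X,y')-g(X',y).$$

The map $F$ is linear and $\langle F(b)-F(a),b-a\rangle=0$, so (i)–(iii) hold. For $|h|\le1$, the point $((N,x),y)$ belongs to $S((h,1))$ if and only if

$$\langle Nh+x,y'\rangle\ge\langle N'h+x',y\rangle\quad\text{for all }((N',x'),y')\in A.$$

The choice $x'=-N'h$ shows that $Nh+x=0$ is necessary, and this condition is sufficient when $y=0$. As in Remark 2, any $r$ scalarizations from $K_\delta^*$ have a common solution, but no point solves all those near $e^*$.

Here $S(e^*)$ consists of the points $((N,0),0)$, so its dimension is $\binom{r+1}2-1$. The second bound in Theorem 6 is therefore exact, even for skew linear operators. Moreover, $\dim A=\kappa(r+1)-1$. Hence, for $r_0(k)\ge4$, the number of scalarizations that must be tested on feasible sets of dimension at most $k$ is either $r_0(k)$ or $r_0(k)-1$.

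*Remark 3* This dependence on the dimension does not occur in vector optimization, where $F=0$. If $(e^*+h)\circ q$ and $(e^*-h)\circ q$ have a common minimizer, then every minimizer of their average $e^*\circ q$ minimizes both. In that case two scalarizations at a time suffice in every dimension.
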